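\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[1]
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\dc}{d_{\mathcal C}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\blam}{\bar\lambda}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A\hspace{-3pt}}

\title{Coverage Error versus Length:\\ The Inference Complexity of Stochastic First-Order Methods}
\author{Claude}
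\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how many stochastic gradients are needed for a calibrated,
nearly efficient confidence interval in smooth, strongly convex
optimization. Suppose that both tail probabilities are within $\eps$ of
their nominal values and that the expected length is at most
$1+\lambda$ times the efficient length, where $\eps\le\lambda$ are
small. We prove that every adaptive method using one gradient per
observation needs $n\gtrsim(\eps\lambda)^{-2}$ observations.
Polyak--Ruppert averaged stochastic gradient descent with step sizes of
order $k^{-\gamma}$ attains this bound for every $\gamma\in[3/4,1)$:
its trajectory yields an interval with $\eps=O(n^{1/2-\gamma})$ and
$\lambda=O(n^{\gamma-1})$. We also construct a Hessian-free covariance
estimator for which the studentized average has the same Berry--Esseen
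rate as the average with known covariance. In particular, efficient
Gaussian inference to accuracy $\eps$ has complexity of order
$\eps^{-4}$, and averaging with $\gamma=3/4$ is optimal among all
first-order methods.
\end{abstract}

\section{Introduction}
We study confidence intervals for the minimizer $\theta^\star$ of a
smooth, strongly convex function $f:\rset^d\to\rset$. The function is
seen only through $n$ unbiased stochastic gradients, one for each of
the i.i.d.\ observations $Z_1,\ldots,Z_n$. The usual way to choose the
query points is stochastic gradient descent (SGD), followed by
Polyak--Ruppert averaging:
\begin{equation}\label{eq:sgd}
 \theta_k=\theta_{k-1}-\alpha_kF(\theta_{k-1},Z_k),
 \qquad \bar\theta_n=\frac1n\sum_{k=0}^{n-1}\theta_k.
\end{equation}
By \citet{ruppert1988} and \citet{polyak1992}, the law of
$\sqrt n(\bar\theta_n-\theta^\star)$ tends to $N(0,\Sigma_\infty)$,
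where
\[
 \Sigma_\infty=G^{-1}VG^{-1},\qquad G=\nabla^2f(\theta^\star),\qquad
 V=\Cov(F(\theta^\star,Z_1)).
\]
Fix a unit vector $a$ and $\delta\in(0,1)$, and put
\[
 \vartheta=a^\top\theta^\star,\qquad
 \sigma^2=a^\top\Sigma_\infty a,\qquad z=\Phi^{-1}(1-\delta/2).
\]
The interval $a^\top\bar\theta_n\pm z\sigma/\sqrt n$ has the efficient
length, and it misses $\vartheta$ on either side with probability
tending to $\delta/2$. It cannot be computed, because $\sigma$ depends
on the unknown Hessian.

For $\alpha_k\asymp k^{-\gamma}$ with $1/2<\gamma<1$, \citet{sgd} bound
the error in this central limit theorem by a multiple of
\begin{equation}\label{eq:known}
 n^{1/2-\gamma}+n^{\gamma-1},
\end{equation}
and \citet{BNS} prove that this order is exact. Adapting an argument of
\citet{NiHuo}, the latter authors also show that one trajectory cannot
determine $\sigma^2$ with error below order $n^{-(1-\gamma)/2}$. Making
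both errors smaller than $\eps$ therefore costs at least order
$\eps^{-6}$ iterations. As they point out, this is not a statement
about the coverage of a computable interval. It leaves open how
accurate such an interval can be, both for SGD and for other
algorithms.

Our starting point is that one sum appears in both of their proofs. The
dispersion $S=\sum_{k<n}\PE|\theta_k-\theta^\star|^2\asymp n^{1-\gamma}$
is the information about the curvature, and $S/\sqrt n$ is the order of
the nonlinear bias. The two terms in \eqref{eq:known} are thus
$S/\sqrt n$ and $1/S$. We show that the first is the cost in coverage
and the second is the cost in length. No choice of query points, and no
processing of the responses, brings their product below order
$n^{-1/2}$.

The paper makes three contributions.
\begin{enumerate}
 \item For every adaptive first-order method, an interval with tail
 errors at most $\eps$ and relative excess length at most $\lambda$
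 satisfies
 \[
  \eps(\eps+\lambda)\gtrsim n^{-1/2},
 \]
 provided that $\eps+\lambda$ is below a fixed constant
 (Theorem~\ref{thm:lower}). Hence no asymptotically efficient interval
 has tail errors $O(n^{-1/2})$ uniformly over the model class. This
 differs from Student's interval for a mean \citep{BentkusGotze}.

 \item For SGD, we give an explicit covariance estimator for which the
 studentized average satisfies \eqref{eq:known} in convex distance
 (Theorem~\ref{thm:student}). Four moments suffice. At $\gamma=3/4$
 the error is $O(n^{-1/4})$, although the covariance can only be
 estimated at rate $n^{-1/8}$. No first-order method improves on
 $n^{-1/4}$ for both the normalized and the studentized error
 (Corollary~\ref{cor:wald}).

 \item We construct an interval from one SGD trajectory with tail
 errors $O(n^{1/2-\gamma})$ and excess length $O(n^{\gamma-1})$
 (Theorem~\ref{thm:calibrated}). Each $\gamma\in[3/4,1)$ therefore
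 attains the lower bound. For $\lambda=\eps^\kappa$ with
 $0<\kappa\le1$, the inference complexity is of exact order
 $(\eps\lambda)^{-2}$ (Theorem~\ref{thm:complexity}).
\end{enumerate}
The dimension is fixed throughout. As in the calibration criterion of
\citet{BNS}, each tail is controlled separately. The lower bound uses
both tails, and it makes no claim about total two-sided coverage alone
or about a single one-sided bound. It also requires each observation to
be used for only one gradient evaluation.

\subsection{Related work}
\paragraph{Gaussian approximation for stochastic approximation.}
The bound \eqref{eq:known} rests on the Berry--Esseen inequality of
\citet{shao2022}, which we use conditionally. For linear recursions
with independent noise, the nonlinear bias is absent, and
\citet{Butyrin} obtain the sharp rate $n^{\gamma-1}$. These Gaussian
approximations use a deterministic covariance matrix.

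\paragraph{Covariance estimation and confidence intervals.}
Hessian-free estimators of $\Sigma_\infty$ are given by
\citet{chen2020}, \citet{ZhuChenWu} and \citet{WeiZhuLyuWu}.
\citet{NiHuo} identify the minimax rate $n^{-(1-\gamma)/2}$. A coverage
bound that adds this rate to \eqref{eq:known} cannot be better than
$n^{-1/6}$. Random scaling \citep{LeeLiaoSeoShin} and parallel runs
\citep{ZhuLouWeiWu} avoid covariance estimation at some cost in length,
and both fall within our observation model. The multiplier bootstrap
attains the error $n^{1/2-\gamma}$, up to logarithms \citep{sgd}. It
evaluates the gradient of each observation at many points, so it lies
outside that model.

\paragraph{Higher-order calibration.}
\citet{LazarusLewisStock} derive a frontier between size distortion and
power loss for kernel and series tests in time series. Our result is of
the same kind, but ranges over all procedures and all adaptive designs.
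Minimax bounds on coverage error for a mean are due to \citet{HallJing}.
Our covariance estimator inverts the classical Lyapunov equation for
the fluctuations of SGD \citep{Pflug}. Successive correction of a
critical value goes back to \citet{Welch} and \citet{Beran}. We control
the corrections through a smooth coupling in the parameter, as
\citet{Koltchinskii} does for bias reduction.

\paragraph{Information lower bounds.}
\citet{LaiRobbins} discuss the conflict between sampling near a root
and learning the slope there. \citet{RaginskyRakhlin} quantify the
decay of information per query, and \citet{DuchiRuan} identify
$\Sigma_\infty$ as the efficiency bound. The lower bounds of
\citet{NiHuo} and \citet{BNS} are the closest to ours. They fix the SGD
recursion and do not bound the coverage error of general intervals.

\paragraph{Notation.}
We write $\Phi$ and $\ph$ for the standard normal distribution function
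and density. The Kolmogorov distance is $\dk$, and $\dc$ is the largest
difference of probabilities over convex sets. The symbol $|\cdot|$
denotes the Euclidean norm of a vector or the operator norm of a
matrix, and $\norm{X}_p=(\PE|X|^p)^{1/p}$. A term $O_{L^p}(r)$ has
$L^p$ norm at most $Cr$. The norm $\norm{\psi}_{C^k}$ is the largest
supremum norm of the derivatives of $\psi$ of orders $0,\ldots,k$.
Positive constants $c,C$ may change from line to line and never depend
on $n$.

\section{Main result}\label{sec:main}
Fix $d\ge1$, $0<\mu\le1/2$ and $L\ge2\sqrt d$. The first two
assumptions are multivariate versions of those in \citet{BNS}.

\begin{assumption}\label{ass:objective}
The function $f$ is twice continuously differentiable and
$|\theta^\star|\le1$. For all $x,y\in\rset^d$,
\[
 \mu I\preceq\nabla^2f(x)\preceq LI,\qquad
 |\nabla^2f(x)-\nabla^2f(y)|\le L|x-y|.
\]
\end{assumption}

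\begin{assumption}\label{ass:oracle}
The observations are i.i.d., and $F(x,Z)=\nabla f(x)+\eta(Z)+g(x,Z)$,
where $\eta(Z)$ and $g(x,Z)$ are centered and $g(\theta^\star,Z)=0$.
Moreover, for all $x,y$,
\[
 V=\Cov(\eta(Z))\succeq\mu I,\qquad \norm{\eta(Z)}_4\le L,\qquad
 \norm{g(x,Z)-g(y,Z)}_4\le L|x-y|.
\]
\end{assumption}

Let $\mathcal M$ be the class of models satisfying
A\ref{ass:objective} and A\ref{ass:oracle}. The third assumption
defines a first-order method.

\begin{assumption}\label{ass:method}
At step $k=1,\ldots,n$, the method selects $\theta_{k-1}$ as a
measurable function of an independent random seed and of
$Y_1,\ldots,Y_{k-1}$. It then receives $Y_k=F(\theta_{k-1},Z_k)$. Its
output is a measurable function of the transcript, which consists of
the seed and $Y_1,\ldots,Y_n$. All these functions may depend on $n$
and on the class $\mathcal M$.
\end{assumption}

For $\eps,\lambda\ge0$, an interval $[B_-,B_+]$ is called
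\emph{$(\eps,\lambda)$-accurate} if, for every $M\in\mathcal M$,
\begin{gather}
 \left|\PP_M(\vartheta<B_-)-\frac\delta2\right|\le\eps,\qquad
 \left|\PP_M(\vartheta>B_+)-\frac\delta2\right|\le\eps,
 \label{eq:tails}\\
 \PE_M(B_+-B_-)\le(1+\lambda)\frac{2z\sigma}{\sqrt n}.
 \label{eq:length}
\end{gather}
In this section, constants depend only on $\delta$.

\subsection{The examples}\label{sec:examples}
Call a bounded $C^2$ function $v:\rset\to\rset$ \emph{admissible} if
$v(0)=0$, $|v'|\le1/2$ and $|v''|\le1$. Consider the scalar models
\begin{equation}\label{eq:examples}
 f'(x)=x-\vartheta+v(x-\vartheta),\qquad
 F(x,\xi)=f'(x)+\xi,\qquad \xi\sim N(0,1).
\end{equation}
They belong to $\mathcal M$ when $|\vartheta|\le1$, and $\sigma=1$ when
$v=0$. In dimension $d$, use the objective
$f(a^\top x)+|x-aa^\top x|^2/2$ with additive $N(0,I)$ noise. The
components of the responses orthogonal to $a$ can be generated from the
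seed. It is therefore enough to treat $d=1$.

Draw $\vartheta$ from the centered normal law with variance $n^{-1/2}$,
so that $\PP(|\vartheta|>1)\le n^{-1/2}$. Let $\PP_v$ be the joint law
of $\vartheta$ and the transcript. Define
\[
 q=\sqrt{n+\sqrt n},\qquad
 \widetilde\vartheta=\frac1{q^2}\sum_{k=1}^n(\theta_{k-1}-Y_k),\qquad
 t=q(\vartheta-\widetilde\vartheta).
\]
Under $\PP_0$, the transcript is a function of the seed and of the
variables $\theta_{k-1}-Y_k=\vartheta-\xi_k$. Also,
\begin{equation}\label{eq:t}
 t=\frac1q\Bigl(\sqrt n\,\vartheta+\sum_{k=1}^n\xi_k\Bigr)
\end{equation}
is jointly Gaussian with these variables and uncorrelated with each of
them. Thus, under $\PP_0$ and for every method, $t$ is standard normal
and independent of the transcript.

Put $x_k=\theta_{k-1}-\vartheta$ and
$x_k(r)=\theta_{k-1}-\widetilde\vartheta-r/q$. The function
$x_k(\cdot)$ is determined by the transcript, and $x_k(t)=x_k$. We
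associate two quantities with a perturbation $v$:
\[
 A_v(r)=\frac1q\sum_{k=1}^n\PE_0v(x_k(r)),\qquad
 I_v=\sum_{k=1}^n\PE_0\Bigl\{v(x_k)^2+\frac{v'(x_k)^2}n\Bigr\}.
\]
The first measures the effect of $v$ on a tail probability. The second
bounds the information with which a method can compensate for that
effect.

\subsection{Lower bounds for first-order methods}

\begin{theorem}\label{thm:lower}
There are positive constants $c,\lambda_0,n_0$, depending only on
$\delta$, with the following property. Let $n\ge n_0$ and
$\eps+\lambda\le\lambda_0$. If a method satisfying A\ref{ass:method}
returns an $(\eps,\lambda)$-accurate interval, then
\begin{equation}\label{eq:lower}
 \eps(\eps+\lambda)\ge\frac c{\sqrt n}.
\end{equation}
\end{theorem}

The proof uses \eqref{eq:length} only for the quadratic models with
$v=0$. It uses \eqref{eq:tails} only for the models
\eqref{eq:examples}, whose noise law is known. Fix an accurate
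interval, with $\eps+\lambda\le1$, and write
\[
 \beps=\eps+n^{-1/2},\qquad \blam=\lambda+\beps,\qquad
 b_\pm=q(B_\pm-\widetilde\vartheta).
\]
The two errors of the interval are the events $\{t<b_-\}$ and
$\{t>b_+\}$. For admissible $v$, each has $\PP_v$-probability within
$\beps$ of $\delta/2$. We first show that near-efficiency almost
determines the endpoints.

\begin{lemma}\label{lem:localization}
We have $\PE_0\min\{1,(b_\pm\mp z)^2\}\le C\blam$.
\end{lemma}
\begin{proof}
Let $K=2z+2/\ph(z)$. For $x\le y$, define
\[
 \Theta(x,y)=\Phi(x)+1-\Phi(y)-\delta+\ph(z)\{\min(y-x,K)-2z\}.
\]
If $y-x>K$, then $\Theta(x,y)\ge1$. Otherwise,
\[
 \Theta(x,y)=\int_{[x,y]\triangle[-z,z]}|\ph(r)-\ph(z)|\,dr.
\]
The symmetric difference contains $[-z,z]$ if the two intervals are
disjoint. If they meet, it contains the open segments between $x$ and
$-z$ and between $y$ and $z$. Since $\ph'(z)\ne0$, in all cases
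\[
 \Theta(x,y)\ge c\min\{1,(x+z)^2+(y-z)^2\}.
\]
By the independence of $t$ and the transcript,
\begin{equation}\label{eq:theta-mean}
 \PE_0\Theta(b_-,b_+)=\PP_0(t<b_-)+\PP_0(t>b_+)-\delta
 +\ph(z)\{\PE_0\min(b_+-b_-,K)-2z\}.
\end{equation}
Condition \eqref{eq:length} bounds the last expectation by
$2z(1+\lambda)q/\sqrt n+Kn^{-1/2}\le2z+C\blam$. Hence
\eqref{eq:theta-mean} is at most $C\blam$.
\end{proof}

The next lemma computes the response of a tail probability to a
perturbation. Its error term is small when the endpoint is well
localized.

\begin{lemma}\label{lem:perturbation}
Let $r\in\{-z,z\}$, let $b$ be a function of the transcript, and put
$e=\PE_0\min\{1,(b-r)^2\}$. For every admissible $v$,
\[
 |\PP_v(t>b)-\PP_0(t>b)-\ph(r)A_v(r)|\le C\bigl(\sqrt{eI_v}+I_v\bigr).
\]
\end{lemma}
\begin{proof}
The random function $\ell(y)=\sum_kv(x_k(y))\{Y_k-x_k(y)\}$ is
determined by the transcript. Under $\PP_0$,
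\[
 \ell(t)=\sum_kv(x_k)\xi_k,\qquad
 \ell'(t)=\frac1q\sum_kv(x_k)-\frac1q\sum_kv'(x_k)\xi_k.
\]
The likelihood ratio of $\PP_v$ to $\PP_0$ is
$\mathcal L=\exp\{\ell(t)-\frac12\sum_kv(x_k)^2\}$. In the identity
\[
 \mathcal L-1-\ell(t)=(\mathcal L-1-\log\mathcal L)
 -\frac12\sum_kv(x_k)^2,
\]
the right-hand side is a difference of two nonnegative variables. They
have the same mean, which is at most $I_v/2$. Therefore
\begin{equation}\label{eq:score}
 \Bigl|\PP_v(t>b)-\PP_0(t>b)
 -\PE_0\int_b^\infty\ell(y)\ph(y)\,dy\Bigr|\le\frac{I_v}2.
\end{equation}

We next move the lower limit from $b$ to $r$. Let
$K_v^2=\int(\ell^2+\ell'^2)\ph$. Martingale orthogonality and the bound
$(\sum_kv(x_k))^2\le n\sum_kv(x_k)^2$ give
\[
 \PE_0K_v^2=\PE_0\{\ell(t)^2+\ell'(t)^2\}\le3I_v.
\]
We have $\int|\ell|\ph\le K_v$, and the one-dimensional Sobolev
inequality gives $|\ell|\le CK_v$ on $[r-1,r+1]$. Consequently,
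\begin{equation}\label{eq:move}
 \PE_0\Bigl|\int_r^b\ell(y)\ph(y)\,dy\Bigr|
 \le C\,\PE_0[K_v\min\{1,|b-r|\}]\le C\sqrt{eI_v}.
\end{equation}

Finally, $x_k$ does not depend on $\xi_k$, while
$\partial t/\partial\xi_k=1/q$ by \eqref{eq:t}. For a bounded smooth
$h$ with bounded derivative, Gaussian integration by parts in each
$\xi_k$ yields
\[
 \PE_0[h(t)\ell(t)]=\frac1q\sum_k\PE_0[h'(t)v(x_k)]
 =\int h'(y)\ph(y)A_v(y)\,dy.
\]
The function $A_v$ is bounded and continuous. Taking for $h$
mollifications of $\ind_{(r,\infty)}$, we obtain
$\PE_0\int_r^\infty\ell\ph=\ph(r)A_v(r)$. Combine this identity with
\eqref{eq:score} and \eqref{eq:move}.
\end{proof}

The events $\{t=b_\pm\}$ are null under $\PP_0$, and hence under
$\PP_v$. The two lemmas and \eqref{eq:tails} therefore imply
\begin{equation}\label{eq:key}
 |A_v(z)|+|A_v(-z)|\le C\Bigl(\beps+\sqrt{\blam I_v}+I_v\Bigr)
 \qquad\text{for every admissible }v.
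\end{equation}
We apply \eqref{eq:key} to one odd and one even perturbation at the
same scale. The odd one changes the curvature and forces the queries to
spread out. The even one creates a bias and forces them to concentrate.

\begin{lemma}\label{lem:dispersion}
Suppose that \eqref{eq:key} holds. For $0<s\le1$ and $0<u\le s/2$, set
\[
 S=1+\sum_{k=1}^n\PE_0\min(x_k^2,s^2),\qquad
 \mathcal R=\frac{\beps}u+\sqrt{\blam S}+uS.
\]
Then, for a constant $C_\star$,
\begin{align}
 1&\le C_\star\Bigl(\mathcal R+\frac S{ns^2}\Bigr),\label{eq:odd}\\
 S&\le C_\star\bigl(1+s\sqrt n\,\mathcal R\bigr).\label{eq:even}
\end{align}
\end{lemma}
\begin{proof}
Take
\[
 v_1(x)=us\arctan(x/s),\qquad v_2(x)=\frac{us\,x^2}{s^2+x^2}.
\]
For $j=1,2$, we have $|v_j'|\le u$, $|v_j''|\le2u/s$ and
$|v_j(x)|\le2u\min(|x|,s)$. Both functions are thus admissible, and
$I_{v_j}\le4u^2S$. By \eqref{eq:key},
\begin{equation}\label{eq:A-bound}
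 |A_{v_j}(\pm z)|\le Cu\mathcal R.
\end{equation}
Define $S(r)$ as $S$, with $x_k(r)$ in place of $x_k$. The map
$x\mapsto\min(|x|,s)$ is $1$-Lipschitz, and
$\sum_k\PE_0(x_k-x_k(r))^2\le1+r^2$. It follows that
$cS\le S(r)\le CS$ for $|r|\le z$.

Since $v_1'(x)\ge u\{1-\min(x^2,s^2)/s^2\}$ and $n\le q^2\le2n$,
\[
 A_{v_1}(-z)-A_{v_1}(z)
 =\frac1{q^2}\int_{-z}^z\sum_k\PE_0v_1'(x_k(r))\,dr
 \ge zu-\frac{CuS}{ns^2}.
\]
Together with \eqref{eq:A-bound}, this gives \eqref{eq:odd}. Next,
$v_2(x)\ge u\min(x^2,s^2)/(2s)$, so
$A_{v_2}(z)\ge u\{S(z)-1\}/(2sq)$. This gives \eqref{eq:even}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\omega\in(0,1)$ be small in terms of $C_\star$. Choose
$\lambda_0$ and $n_0$ so that $\blam\le\omega^3/8$. We claim that
\begin{equation}\label{eq:product}
 \beps\blam\sqrt n>\omega^3/2.
\end{equation}
Suppose otherwise, and put
\[
 s=\frac{\omega^2}{\blam\sqrt n},\qquad u=\frac{\beps}\omega.
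\]
Then $s\le1$ because $\blam\ge n^{-1/2}$, and $u\le s/2$ because
\eqref{eq:product} fails. Apply Lemma~\ref{lem:dispersion} and write
$y=\blam S$. Since $\beps\le\blam$,
\[
 \mathcal R\le\omega+\sqrt y+y/\omega\le2(\omega+y/\omega).
\]
Multiplying \eqref{eq:even} by $\blam$ gives
$y\le C_\star(\blam+2\omega^3+2\omega y)$. If $4C_\star\omega\le1$, this
implies $y\le6C_\star\omega^3$. Hence
\[
 \mathcal R\le2\omega+12C_\star\omega^2,\qquad
 \frac S{ns^2}=\frac{y\blam}{\omega^4}\le C_\star\omega^2.
\]
For small $\omega$, these bounds contradict \eqref{eq:odd}, which
proves \eqref{eq:product}. Finally,
$\beps\blam\le\eps(\eps+\lambda)+2\blam n^{-1/2}$, so \eqref{eq:lower}
holds with $c=\omega^3/4$.
\end{proof}

The argument also applies to two other criteria. Part (a) below is the
joint risk of \citet{BNS}, with the variance-estimation error replaced
by the error of the studentized statistic. Part (b) allows conservative
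intervals.

\begin{corollary}\label{cor:wald}
For large $n$, every method satisfying A\ref{ass:method} obeys the
following bounds.
\begin{enumerate}
 \item[(a)] For any outputs $\widehat\vartheta$ and $\widehat\sigma>0$,
 \[
 \sup_{M\in\mathcal M}\max\left\{
 \dk\Bigl(\frac{\sqrt n(\widehat\vartheta-\vartheta)}\sigma,N(0,1)\Bigr),\,
 \dk\Bigl(\frac{\sqrt n(\widehat\vartheta-\vartheta)}{\widehat\sigma},N(0,1)\Bigr)
 \right\}\ge cn^{-1/4}.
 \]
 \item[(b)] If, throughout $\mathcal M$, an interval has both tail
 probabilities at most $\delta/2$ and satisfies \eqref{eq:length}, then
 $\lambda\ge cn^{-1/4}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\beps=\blam$ be $n^{-1/2}$ plus the quantity to be bounded. We may
assume that it is small. It suffices to verify \eqref{eq:key}, since
\eqref{eq:product} then gives $\blam^2\ge cn^{-1/2}$.

(a) The endpoints $B_\pm=\widehat\vartheta\pm z\widehat\sigma/\sqrt n$
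have $\PP_v$-tail probabilities within $\beps$ of $\delta/2$. We only
need the conclusion of Lemma~\ref{lem:localization}. Write
$b_\pm=D\pm zH$, where $D=q(\widehat\vartheta-\widetilde\vartheta)$ and
$H=q\widehat\sigma/\sqrt n$. Let $p(x,D)=\Phi(D+x)-\Phi(D-x)$. Since
$q(\widehat\vartheta-\vartheta)=D-t$, the two Kolmogorov bounds give
\[
 \PE_0p(1,D)=p(1,0)+O(\beps),\qquad
 \PE_0p(xH,D)=p(x,0)+O(\beps)\quad(x=1,2).
\]
As $p(1,0)-p(1,D)\ge c\min(1,D^2)$, we get
$\PE_0\min(1,D^2)\le C\beps$. Also,
$|p(x,D)-p(x,0)|\le C\min(1,D^2)$ uniformly in $x$, because $p$ is even
in $D$. Thus $\PE_0\Phi(xH)=\Phi(x)+O(\beps)$ for $x=1,2$. The function
$\Phi(2y)-2e^{-3/2}\Phi(y)$ has derivative
$2\ph(y)(e^{-3y^2/2}-e^{-3/2})$. On $(0,\infty)$, it is therefore below
its value at $1$ by at least $c\min\{1,(y-1)^2\}$. Hence
$\PE_0\min\{1,(H-1)^2\}\le C\beps$, as required.

(b) Lemma~\ref{lem:localization} uses only upper bounds on the tails,
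so it remains valid. Since \eqref{eq:theta-mean} is nonnegative, each
tail has $\PP_0$-probability at least $\delta/2-C\blam$. Passing from
$\PP_0$ to $\PP_v$ thus increases either tail by at most $C\blam$.
Lemma~\ref{lem:perturbation}, applied to $v$ and to $-v$, gives
\eqref{eq:key}.
\end{proof}

\section{Matching bounds on inference complexity}\label{sec:upper}
We now consider \eqref{eq:sgd} with
\begin{equation}\label{eq:steps}
 \theta_0=0,\qquad \alpha_k=c_0(k+k_0)^{-\gamma},\qquad
 c_0>0,\quad k_0\ge1,\quad \tfrac12<\gamma<1.
\end{equation}
The responses $Y_k=(\theta_{k-1}-\theta_k)/\alpha_k$ are functions of
the trajectory. From here on, $n$ is sufficiently large. Constants and
the threshold for $n$ may depend on $d,\mu,L,\delta$ and the schedule,
but are uniform over $\mathcal M$. Put
\[
 X_n=\sqrt n(\bar\theta_n-\theta^\star),\qquad
 T=n\alpha_n\asymp n^{1-\gamma},\qquad m=\lfloor n/2\rfloor.
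\]
We will use $n^{-1/2}+\sqrt{\alpha_n}\le Cn^{1/2-\gamma}$ and
$n^{-1/2}\le C/T$. With $\eta_i=\eta(Z_i)$, the linearized recursion is
described by
\begin{equation}\label{eq:linear}
 P_{i,k}=\prod_{j=i+1}^k(I-\alpha_jG),\qquad
 U_k=-\sum_{i=1}^k\alpha_iP_{i,k}\eta_i,\qquad
 Q_i=\alpha_i\sum_{k=i}^{n-1}P_{i,k}.
\end{equation}
Thus $n^{-1/2}\sum_{k<n}U_k=\sum_{i\le n}w_i$, where
$w_i=-n^{-1/2}Q_i\eta_i$. Let
\[
 W=\sum_{i\le m}w_i,\qquad \Omega_1=\Cov(W),\qquad
 \Omega_2=\sum_{m<i\le n}\Cov(w_i),
\]
and let $N_2\sim N(0,\Omega_2)$ be independent of the observations.

\subsection{Studentization from one trajectory}
The covariance of $\theta_k$ is close to $\alpha_k\Gamma$, where
\begin{equation}\label{eq:lyapunov}
 G\Gamma+\Gamma G=V.
\end{equation}
We read \eqref{eq:lyapunov} as an equation for $G$. Let $\mathcal O$ be
the set of pairs $\pi=(\Gamma,V)$ of positive definite matrices. It is
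open in the Euclidean space of pairs of symmetric matrices. For
$\pi\in\mathcal O$, the unique solution is
$G(\pi)=\int_0^\infty e^{-u\Gamma}Ve^{-u\Gamma}\,du\succ0$, and it is
smooth in $\pi$. Set $\Sigma(\pi)=G(\pi)^{-1}VG(\pi)^{-1}$ on
$\mathcal O$, and $\Sigma(\pi)=I$ elsewhere. The parameters of the
models in $\mathcal M$ lie in a compact set $\Pi\subset\mathcal O$.

With $\mathcal K=\{k:n/4<k\le m\}$, define
\begin{equation}\label{eq:estimator}
 \widehat\Gamma=\frac1{\#\mathcal K}\sum_{k\in\mathcal K}
 \frac{(\theta_k-\bar\theta_m)(\theta_k-\bar\theta_m)^\top}{\alpha_k},
 \qquad
 \widehat V=\frac1{\#\mathcal K}\sum_{k\in\mathcal K}Y_kY_k^\top.
\end{equation}
Let $\widehat\pi=(\widehat\Gamma,\widehat V)$ and
$\widehat\Sigma_n=\Sigma(\widehat\pi)$. This estimator can be
accumulated in one pass with $O(d^2)$ memory, and it does not use $\mu$
or $L$.

\begin{theorem}\label{thm:student}
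Under \eqref{eq:steps}, uniformly over $\mathcal M$,
\[
 \dc\bigl(\widehat\Sigma_n^{-1/2}X_n,N(0,I)\bigr)
 +\dk\left(\frac{a^\top X_n}{(a^\top\widehat\Sigma_na)^{1/2}},N(0,1)\right)
 \le C\bigl(n^{1/2-\gamma}+n^{\gamma-1}\bigr).
\]
The bound also holds with $\Sigma_\infty$ in place of
$\widehat\Sigma_n$.
\end{theorem}

The leading error of $\widehat\Sigma_n$ has size $T^{-1/2}$. It is a
centered quadratic form that is nearly uncorrelated with smooth
functions of $W$, so it contributes only $T^{-1}$. The second half of
the trajectory is not used in \eqref{eq:estimator} and supplies the
necessary smoothing.

\begin{proof}
Let $\pi$ be the true parameter. Each statistic in the theorem has the
form $\Lambda(\widehat\pi)X_n$. Here $\Lambda(p)$ is $\Sigma(p)^{-1/2}$,
or $a^\top/(a^\top\Sigma(p)a)^{1/2}$, or the value of one of these maps
at $\pi$. In every case, $\Lambda$ is smooth near $\pi$ and
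$\Lambda(\pi)\Sigma_\infty\Lambda(\pi)^\top=I$. Fix a convex set $B$
and define
\[
 J(w,p)=\PP\{\Lambda(p)(w+N_2)\in B\}.
\]
The set $\{x:\Lambda(\widehat\pi)x\in B\}$ is convex and determined by
$Z_1,\ldots,Z_m$. Lemma~\ref{lem:smoothing} gives
\begin{equation}\label{eq:J}
 \PP\{\Lambda(\widehat\pi)X_n\in B\}
 =\PE J(W,\widehat\pi)+O(n^{1/2-\gamma}).
\end{equation}

For $p$ in a ball of fixed radius about $\pi$, the matrix
$\Lambda(p)\Omega_2\Lambda(p)^\top$ has eigenvalues in $[c,C]$. For
such covariances, each derivative of a Gaussian probability in the mean
and the covariance is bounded, uniformly in the set and the mean. By
the chain rule, on this ball,
\[
 |\nabla_p^2J|\le C(1+|w|)^2,\qquad
 |\nabla_pJ|+|\nabla_w^2\nabla_pJ|\le C(1+|w|),\qquad
 |\nabla_w^3J|\le C.
\]
Write $h(w)=\nabla_pJ(w,\pi)$ and $y=(1+|w|)|p-\pi|$. For all $w$ and
$p$,
\begin{equation}\label{eq:J-taylor}
 |J(w,p)-J(w,\pi)-\langle h(w),p-\pi\rangle|\le C\min(y,y^2).
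\end{equation}
Indeed, Taylor's formula applies for small $y$, and otherwise we use
$0\le J\le1$.

By Lemma~\ref{lem:statistic}, $\widehat\pi=\pi+\Xi+R$, where
\begin{equation}\label{eq:pi-expansion}
 \PE\Xi=0,\qquad \norm{\Xi}_4^2\le\frac CT,\qquad
 \norm{R}_{4/3}\le C\Bigl(\frac1T+\sqrt{\alpha_n}\Bigr),
\end{equation}
and $|\PE\langle h(W),\Xi\rangle|\le C/T$. If $y\le y_1+y_2$, then
$\min(y,y^2)\le4y_1^2+2y_2$. Since $\norm W_4\le C$, H\"older's
inequality and \eqref{eq:J-taylor} give
\begin{align*}
 |\PE J(W,\widehat\pi)-\PE J(W,\pi)|
 &\le\frac CT+C\,\PE\bigl[(1+|W|)^2|\Xi|^2+(1+|W|)|R|\bigr]\\
 &\le C\Bigl(\frac1T+\sqrt{\alpha_n}\Bigr).
\end{align*}
Now replace the summands of $W$, one at a time, by Gaussian vectors
with the same means and covariances. The bound on $\nabla_w^3J$ shows
that $\PE J(W,\pi)$ changes by $O(n^{-1/2})$. The result is the
probability of $B$ under a centered Gaussian law with covariance
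$\Lambda(\pi)(\Omega_1+\Omega_2)\Lambda(\pi)^\top$. By
Lemma~\ref{lem:smoothing}, this covariance is $I+O(1/T)$. Together with
\eqref{eq:J}, these estimates prove the theorem.
\end{proof}

\subsection{Calibrated intervals}\label{sec:calibrated}
For $\gamma>3/4$, the term $n^{\gamma-1}$ dominates in
Theorem~\ref{thm:student}. The next theorem removes it from the
coverage error and leaves it only in the length.

\begin{theorem}\label{thm:calibrated}
Under \eqref{eq:steps}, there is a deterministic function $\psi\ge0$,
depending on $n$ but not on the model, such that the interval with
endpoints
\[
 B_\pm=a^\top\bar\theta_n\pm\frac{\psi(\widehat\pi)}{\sqrt n}
\]
is $(Cn^{1/2-\gamma},Cn^{\gamma-1})$-accurate.
\end{theorem}

The function $\psi$ is computed from a linear Gaussian recursion and
requires no oracle calls. Let $\xi_i$ be independent $N(0,I)$ vectors.
For $\pi=(\Gamma,V)\in\mathcal O$, form \eqref{eq:linear} with
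$G=G(\pi)$ and $\eta_i=V^{1/2}\xi_i$, and mark the resulting variables
with a superscript $\pi$. Let $\Gamma^\pi$ be the statistic
$\widehat\Gamma$ computed from $(U_k^\pi)$ in place of $(\theta_k)$.
Set
\begin{gather*}
 \Delta^\pi=(\Gamma^\pi-\Gamma,0),\qquad
 X^\pi=\frac1{\sqrt n}\sum_{k<n}U_k^\pi,\\
 \sigma_n(\pi)^2=a^\top(\Omega_1+\Omega_2)a,\qquad
 \varsigma(\pi)^2=a^\top\Omega_2a.
\end{gather*}
In this recursion, the one-sided coverage of a critical function $\psi$
is
\begin{equation}\label{eq:H}
 H_\psi(\pi)=\PP\{a^\top X^\pi\le\psi(\pi+\Delta^\pi)\}
 =\PE\,\Phi\left(\frac{\psi(\pi+\Delta^\pi)-a^\top W^\pi}
 {\varsigma(\pi)}\right).
\end{equation}
The part of it caused by estimating $\pi$ is
$\mathcal E_\psi=H_\psi-\Phi(\psi/\sigma_n)$.

\begin{proof}[Proof of Theorem~\ref{thm:calibrated}]
Fix a smooth function $0\le\chi\le1$ that equals one on $\Pi$ and has
compact support in $\mathcal O$. Define
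\begin{equation}\label{eq:iteration}
 \psi_0=0,\qquad
 \psi_{j+1}=\chi\,\sigma_n\,
 \Phi^{-1}\bigl(1-\delta/2-\mathcal E_{\psi_j}\bigr),
\end{equation}
with value zero off the support of $\chi$. We claim that, for all fixed
$j,k\ge0$,
\begin{equation}\label{eq:increments}
 \norm{\psi_{j+1}-\psi_j}_{C^k}\le C_{j,k}T^{-j/2}.
\end{equation}
Since $\mathcal E_0=0$, we have $\psi_1=z\chi\sigma_n$, and the case
$j=0$ follows from Lemma~\ref{lem:contraction}. Suppose that the claim
holds, for every $k$, at all indices below $j$. Then
$\psi_0,\ldots,\psi_j$ have bounded $C^k$ norms. By
Lemma~\ref{lem:contraction}, the functions $\mathcal E_{\psi_j}$ and
$\mathcal E_{\psi_{j-1}}$ and their derivatives are $O(T^{-1/2})$ on
the support of $\chi$. The arguments of $\Phi^{-1}$ in
\eqref{eq:iteration} thus stay in a compact subset of $(1/2,1)$. In
particular, $\psi_{j+1}$ is well defined, smooth and nonnegative. The
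chain rule and the same lemma give
\[
 \norm{\psi_{j+1}-\psi_j}_{C^k}
 \le CT^{-1/2}\norm{\psi_j-\psi_{j-1}}_{C^{k+1}},
\]
which completes the induction.

\emph{Coverage.} Fix an integer $j\ge2$ with
$j(1-\gamma)\ge2\gamma-1$. On $\Pi$, equations \eqref{eq:iteration} and
\eqref{eq:increments} and Lemma~\ref{lem:contraction} yield
\begin{equation}\label{eq:H-calibrated}
 H_{\psi_j}-(1-\delta/2)
 =\mathcal E_{\psi_j}-\mathcal E_{\psi_{j-1}}
 =O(T^{-j/2})=O(n^{1/2-\gamma}).
\end{equation}
Let $\psi=(1-C_1\sqrt{\alpha_n})\psi_j$, with a constant $C_1$ chosen
below. By \eqref{eq:H}, $H_\psi-H_{\psi_j}=O(\sqrt{\alpha_n})$. The
interval errs on the events $\{\pm a^\top X_n>\psi(\widehat\pi)\}$.
Lemma~\ref{lem:gaussian} and \eqref{eq:H-calibrated} show that each of
them has probability $\delta/2+O(n^{1/2-\gamma})$.

\emph{Length.} The first correction is smaller than
\eqref{eq:increments} indicates. Setting $\Delta^\pi=0$ in \eqref{eq:H}
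gives $\Phi(\psi/\sigma_n)$. A second-order Taylor expansion in
$\Delta^\pi$ therefore gives, on the support of $\chi$,
\[
 \mathcal E_{\psi_1}(\pi)
 =\PE\left[\frac1\varsigma\,
 \ph\Bigl(\frac{\psi_1(\pi)-a^\top W^\pi}\varsigma\Bigr)
 \langle\nabla\psi_1(\pi),\Delta^\pi\rangle\right]
 +O(\PE|\Delta^\pi|^2)=O(1/T).
\]
The last step is Lemma~\ref{lem:statistic}(b)--(c) for Gaussian noise.
Thus $\norm{\psi_2-\psi_1}_{C^0}\le C/T$, and the later increments are
$O(1/T)$ by \eqref{eq:increments}. Put
$\sigma(p)=(a^\top\Sigma(p)a)^{1/2}$. Lemma~\ref{lem:smoothing} gives
$\sigma_n=\sigma+O(1/T)$ on the support of $\chi$, so
\[
 \norm{\psi_j-z\chi\sigma}_{C^0}\le C/T.
\]
The function $\chi\sigma$ has bounded first and second derivatives. At
the true parameter $\pi\in\Pi$, the expansion \eqref{eq:pi-expansion}
implies
\[
 \PE\psi_j(\widehat\pi)
 \le z\sigma(\pi)+C\bigl(T^{-1}+\PE|\Xi|^2+\PE|R|\bigr)
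 \le z\sigma(\pi)+C\bigl(T^{-1}+\sqrt{\alpha_n}\bigr).
\]
Since $\sigma(\pi)\ge c$, a sufficiently large $C_1$ gives
$\PE\psi(\widehat\pi)\le z\sigma(\pi)(1+C/T)$.
\end{proof}

\subsection{Necessary and sufficient sample size}
Let $\mathfrak N(\eps,\lambda)$ be the least $N$ such that, for every
$n\ge N$, some method satisfying A\ref{ass:method} returns an
$(\eps,\lambda)$-accurate interval. The next theorem determines its
order. It also shows what any interval can achieve with a fixed SGD
schedule.

\begin{theorem}\label{thm:complexity}
\emph{(a)} For every fixed $\kappa\in(0,1]$,
\[
 \mathfrak N(\eps,\eps^\kappa)\asymp\eps^{-2-2\kappa}
 \qquad(\eps\downarrow0).
\]
This order is attained by averaged SGD with
$\gamma=(2+\kappa)/(2+2\kappa)$.

\emph{(b)} Fix the schedule \eqref{eq:steps}. There is $\lambda_1>0$
such that, for large $n$, every $(\eps,\lambda)$-accurate interval
computed from the trajectory with $\eps+\lambda\le\lambda_1$ satisfies
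\[
 \eps\ge cn^{1/2-\gamma},\qquad \eps+\lambda\ge cn^{\gamma-1}.
\]
\end{theorem}
\begin{proof}
(a) Since $\eps\le\eps^\kappa$, Theorem~\ref{thm:lower} excludes all
$n$ with $n_0\le n<c\eps^{-2-2\kappa}$. For the stated exponent,
$\gamma-1/2=1/(2+2\kappa)$ and $1-\gamma=\kappa/(2+2\kappa)$.
Theorem~\ref{thm:calibrated} thus supplies an accurate interval for all
$n\ge C\eps^{-2-2\kappa}$.

(b) We use Lemma~\ref{lem:dispersion}. Under $\PP_0$,
$x_{k+1}=U_k-P_{0,k}\vartheta$, with $G=V=1$. By
Lemma~\ref{lem:kernel}, this is a centered normal variable with
variance $\alpha_k/2+O(1/k)$.

First take $s=1$, so that $S\le CT$, and $u=\sqrt{\blam/S}\le1/2$. Then
$\mathcal R\le3\sqrt{\blam S}$, and \eqref{eq:odd} gives
$1\le C\sqrt{\blam T}+C\alpha_n$. Hence $\blam\ge c/T$.

Next take $s=\sqrt{\alpha_n}$ and $u=s/2$. The indices $k>n/2$ give
$S\ge cT=cns^2$, so \eqref{eq:even} implies
\[
 S\le C\bigl(1+\sqrt n\,\beps+\sqrt{\blam}\,S+\sqrt n\,\alpha_nS\bigr).
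\]
For small $\lambda_1$ and large $n$, all terms on the right except the
second can be absorbed on the left. Hence $\beps\ge cT/\sqrt n$. Both
lower bounds are of larger order than $n^{-1/2}$, so they also hold for
$\eps+\lambda$ and $\eps$, respectively.
\end{proof}

The choice $\kappa=1$ gives the complexity $\eps^{-4}$, attained at
$\gamma=3/4$. By Corollary~\ref{cor:wald}(a) and
Theorem~\ref{thm:student}, this is also the complexity of Gaussian
approximation for the normalized and studentized errors together. The
exponent six of \citet{BNS} thus comes from requiring an accurate
variance estimate, which inference does not need. The exponent four,
which they obtain for SGD with known variance, is the limit for every
first-order method when the variance is unknown.

\appendix
\section{Expansions}
We keep the notation of Section~\ref{sec:upper} and write
$e_k=\theta_k-\theta^\star$. Let $r(x)=\nabla f(\theta^\star+x)-Gx$, so
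that
\begin{equation}\label{eq:r}
 r(0)=0,\qquad |r(x)-r(y)|\le L(|x|+|y|)|x-y|.
\end{equation}
Solving the recursion gives
\begin{equation}\label{eq:unroll}
 e_k=U_k+P_{0,k}e_0
 -\sum_{i=1}^k\alpha_iP_{i,k}\{g(\theta_{i-1},Z_i)+r(e_{i-1})\}.
\end{equation}
A superscript $(i)$ means that $Z_i$ has been replaced by an
independent copy. Statements involving only the linearized recursion
are uniform for $\pi$ in compact subsets of $\mathcal O$ and for noise
with bounded fourth moment.

\subsection{Smoothing by the second half of the trajectory}
We use the following form of Theorem~2.1 in \citet{shao2022}. Let
$\zeta_i$ be a centered function of the $i$th of finitely many
independent variables, with $\sum_i\Cov(\zeta_i)=I$. Let $D$ be a
function of all these variables. Then, with $\zeta=\sum_i\zeta_i$,
\begin{equation}\label{eq:SZ}
 \dc(\zeta+D,N(0,I))\le259\sqrt d\sum_i\PE|\zeta_i|^3
 +2\,\PE[|\zeta||D|]+2\sum_i\PE[|\zeta_i||D-D^{(i)}|].
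\end{equation}

\begin{lemma}\label{lem:smoothing}
For $j=1,2$, $\Omega_j=\Sigma_\infty/2+O(1/T)$. If $\mathcal B$ is a
convex set that depends measurably on $Z_1,\ldots,Z_m$, then
\[
 |\PP(X_n\in\mathcal B)-\PP(W+N_2\in\mathcal B)|\le Cn^{1/2-\gamma}.
\]
\end{lemma}
\begin{proof}
The first assertion follows from $\Cov(w_i)=n^{-1}Q_iVQ_i$ and
Lemma~\ref{lem:kernel}. By \eqref{eq:unroll},
$X_n=W+\sum_{i>m}w_i+D$, where
\[
 D=\frac1{\sqrt n}\sum_{k<n}P_{0,k}e_0
 -\frac1{\sqrt n}\sum_{k=1}^nQ_k\{g(\theta_{k-1},Z_k)+r(e_{k-1})\}.
\]
The terms containing $g$ are martingale differences. By \eqref{eq:r}
and Lemma~\ref{lem:moments},
\[
 \norm D_2\le\frac C{\sqrt n}\Bigl\{1+\Bigl(\sum_{k\le n}\alpha_k\Bigr)^{1/2}
 +\sum_{k\le n}\alpha_k\Bigr\}\le Cn^{1/2-\gamma}.
\]
In $D-D^{(i)}$, separate the term with $k=i$, the later martingale
differences, and the terms containing $r$. The same lemma and
\eqref{eq:kernel} give
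\begin{align*}
 \sqrt n\norm{D-D^{(i)}}_2
 &\le C\sqrt{\alpha_i}
 +C\Bigl(\sum_{k\ge i}\norm{e_k-e_k^{(i)}}_2^2\Bigr)^{1/2}
 +C\sum_{k\ge i}\sqrt{\alpha_k}\norm{e_k-e_k^{(i)}}_4\\
 &\le C\sqrt{\alpha_i}.
\end{align*}
For fixed $Z_1,\ldots,Z_m$, apply \eqref{eq:SZ} to
$\Omega_2^{-1/2}(\sum_{i>m}w_i+D)$ and the convex set
$\Omega_2^{-1/2}(\mathcal B-W)$. Then take expectations and use the
Cauchy--Schwarz inequality. The error is at most
\[
 C\Bigl(n^{-1/2}+\norm D_2+n^{-1/2}\sum_{i>m}\norm{D-D^{(i)}}_2\Bigr)
 \le Cn^{1/2-\gamma}.\qedhere
\]
\end{proof}

\subsection{The covariance statistic}
Let $\Gamma^{\mathrm{lin}}$ be the statistic $\widehat\Gamma$ computed
from $(U_k)$, and put $\Delta=(\Gamma^{\mathrm{lin}}-\Gamma,0)$. For
Gaussian noise, this is the variable $\Delta^\pi$ of
Section~\ref{sec:calibrated}.

\begin{lemma}\label{lem:statistic}
\emph{(a)} $\widehat\pi=\pi+\Delta+O_{L^{4/3}}(\sqrt{\alpha_n})$.

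\emph{(b)} $\Delta=\PE\Delta+\Xi+O_{L^2}(n^{-1/2})$ and
$|\PE\Delta|\le C/T$. Each coordinate of $\Xi$ has the form
$\sum_{i\ne j}\eta_i^\top K_{ij}\eta_j$, with $i,j\le m$ and
\begin{equation}\label{eq:K}
 \max_{i,j}|K_{ij}|\le\frac Cn,\qquad
 \sum_{i,j}|K_{ij}|\le\frac{Cn}T.
\end{equation}
Both $\PE\Delta$ and $K_{ij}$ depend on the model only through $\pi$.

\emph{(c)} $\norm\Xi_4^2\le C/T$. If a real $C^2$ function $h$
satisfies $|h(w)|+|\nabla^2h(w)|\le1+|w|$, then
$|\PE[h(W)\Xi]|\le C/T$.
\end{lemma}
\begin{proof}
(a) For $k\in\mathcal K$, Lemma~\ref{lem:moments} gives
$\norm{Y_k-\eta_k}_4\le C\sqrt{\alpha_n}$. The average of
$\eta_k\eta_k^\top$ is $V+O_{L^2}(n^{-1/2})$, so
$\norm{\widehat V-V}_2\le C\sqrt{\alpha_n}$. Let
$\bar U=m^{-1}\sum_{k<m}U_k$. The vectors $\theta_k-\bar\theta_m$ and
$U_k-\bar U$ are both $O_{L^4}(\sqrt{\alpha_n})$, and their difference
is $O_{L^2}(\alpha_n)$. H\"older's inequality gives
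$\norm{\widehat\Gamma-\Gamma^{\mathrm{lin}}}_{4/3}\le C\sqrt{\alpha_n}$.

(b) Put $A_{ik}=\alpha_iP_{i,k}\ind\{i\le k\}$ and
$\bar A_i=m^{-1}\sum_{k<m}A_{ik}$. Then
$U_k-\bar U=-\sum_{i\le m}D_{ik}\eta_i$, where
$D_{ik}=A_{ik}-\bar A_i$. By \eqref{eq:kernel} and
Lemma~\ref{lem:kernel}, for $k\in\mathcal K$,
\begin{equation}\label{eq:D}
 |\bar A_i|\le\frac Cn,\qquad |D_{ik}|\le C\alpha_n,\qquad
 \sum_{i\le m}|D_{ik}|\le C,\qquad \sum_{l\in\mathcal K}|D_{il}|\le C.
\end{equation}
Each entry of $\Gamma^{\mathrm{lin}}$ is therefore a quadratic form
$\sum_{i,j}\eta_i^\top K_{ij}\eta_j$ with
\[
 |K_{ij}|\le\frac CT\sum_{k\in\mathcal K}|D_{ik}||D_{jk}|.
\]
This proves \eqref{eq:K}, including the diagonal. The centered diagonal
part is a sum of independent terms of size $O_{L^2}(1/n)$, so it is
$O_{L^2}(n^{-1/2})$. Let $\Xi$ be the off-diagonal part. By
\eqref{eq:D} and Lemma~\ref{lem:kernel},
\[
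 \Cov(U_k-\bar U)=\Cov(U_k)+O(1/n)=\alpha_k\Gamma+O(1/n).
\]
Dividing by $\alpha_k$ and averaging gives $|\PE\Delta|\le C/T$.

(c) Martingale differences satisfy
$\norm{\sum_id_i}_4^2\le C\sum_i\norm{d_i}_4^2$. Apply this inequality
first in the larger index and then in the smaller one. Each coordinate
of $\Xi$ has squared $L^4$ norm at most $C\sum_{i,j}|K_{ij}|^2\le C/T$.

For $i\ne j$, the expectation $\PE[h(W)\eta_i^\top K_{ij}\eta_j]$ is
unchanged when $h(W)$ is replaced by
\[
 h(W)-h(W-w_i)-h(W-w_j)+h(W-w_i-w_j).
\]
Indeed, each added term omits at least one of the centered variables
$\eta_i,\eta_j$. The second difference is bounded by
\[
 |w_i||w_j|\,(1+|W-w_i-w_j|+|w_i|+|w_j|).
\]
By independence and $|w_i|\le Cn^{-1/2}|\eta_i|$, the expectation is
$O(|K_{ij}|/n)$. Summing with \eqref{eq:K} completes the proof.
\end{proof}

\subsection{The linear Gaussian recursion}
The next lemma shows that $H_\psi$ reproduces the true coverage up to
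the order of the nonlinear bias, with no error of order $1/T$.

\begin{lemma}\label{lem:gaussian}
If $\norm\psi_{C^3}\le C$, then, for every model in $\mathcal M$ with
parameter $\pi$ and for either sign,
\[
 \PP\{\pm a^\top X_n\le\psi(\widehat\pi)\}
 =H_\psi(\pi)+O(n^{1/2-\gamma}).
\]
\end{lemma}
\begin{proof}
Define
$\phi(w,y)=\Phi(\{\psi(\pi+\PE\Delta+y)\mp a^\top w\}/\varsigma(\pi))$.
Its derivatives up to order three are bounded. By
Lemma~\ref{lem:smoothing} and Lemma~\ref{lem:statistic}(a)--(b), the
probability equals $\PE\phi(W,\Xi)+O(n^{1/2-\gamma})$.

Replace the $\eta_i$ successively by independent $N(0,V)$ vectors, as
in the invariance principle of \citet{Rotar}. Since $\Xi$ has no
diagonal terms, $(W,\Xi)$ is affine in each $\eta_i$. At every stage,
the coefficient of $\eta_i$ is independent of $\eta_i$, and it is
$O_{L^4}(n^{-1/2})$ by \eqref{eq:K}. The Taylor terms of orders zero,
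one and two have matching expectations. Each replacement thus costs
$O(n^{-3/2})$, and the total cost is $O(n^{-1/2})$.

In the Gaussian model, restoring the centered diagonal part costs
another $O(n^{-1/2})$. For the plus sign, the result is \eqref{eq:H}.
The minus sign gives the same value, because $\xi\mapsto-\xi$ reverses
$W^\pi$ and preserves $\Delta^\pi$.
\end{proof}

It remains to show that each step of \eqref{eq:iteration} gains a
factor $T^{-1/2}$, at the cost of one derivative.

\begin{lemma}\label{lem:contraction}
Fix a compact set $\mathcal P\subset\mathcal O$, an integer $k\ge0$ and
$C_2<\infty$. The derivatives of $\sigma_n$ up to order $k$ are bounded
on $\mathcal P$, uniformly in $n$. If smooth functions
$\psi,\widetilde\psi$ have $C^{k+1}$ norms at most $C_2$, then
\[
 \max_{0\le l\le k}\ \sup_{\mathcal P}
 |\nabla^l(\mathcal E_\psi-\mathcal E_{\widetilde\psi})|
 \le CT^{-1/2}\norm{\psi-\widetilde\psi}_{C^{k+1}}.
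\]
\end{lemma}
\begin{proof}
Let $\partial$ denote a partial derivative in $\pi$ of any fixed order,
possibly zero, with the $\xi_i$ held fixed. By Lemma~\ref{lem:kernel},
$|\partial Q_i|\le C$. The functions $\sigma_n$ and $\varsigma$ are
bounded below by Lemma~\ref{lem:smoothing}. Hence, for each fixed
$p<\infty$,
\begin{equation}\label{eq:smooth-W}
 |\partial\sigma_n|+|\partial(1/\varsigma)|+\norm{\partial W^\pi}_p\le C.
\end{equation}
The same lemma shows that \eqref{eq:D} holds for $\partial\bar A_i$ and
$\partial D_{ik}$. The proof of Lemma~\ref{lem:statistic}(b) and the
product rule then give $|\partial\PE\Delta^\pi|\le C/T$. They also show
that the matrices $\partial(V^{1/2}K_{ij}V^{1/2})$ satisfy
\eqref{eq:K}. Each coordinate of $\partial(\Delta^\pi-\PE\Delta^\pi)$
is thus a centered Gaussian quadratic form with variance $O(1/T)$. All
$L^p$ norms of such forms are comparable, so
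\begin{equation}\label{eq:smooth-Delta}
 \norm{\partial\Delta^\pi}_p\le CT^{-1/2}.
\end{equation}

With $\pi_u=\pi+u\Delta^\pi$, formula \eqref{eq:H} gives
\[
 \mathcal E_\psi(\pi)=\int_0^1\PE\left[\frac1\varsigma\,
 \ph\Bigl(\frac{\psi(\pi_u)-a^\top W^\pi}\varsigma\Bigr)
 \langle\nabla\psi(\pi_u),\Delta^\pi\rangle\right]du.
\]
We may differentiate under the expectation, because the derivatives of
the integrand are locally dominated by polynomials in $\xi$. After at
most $k$ differentiations, the integrand is a sum of a bounded number
of products. Their factors are a derivative of $\ph$ at the displayed
argument, derivatives of $\psi$ of order at most $k+1$ at $\pi_u$, and
coordinates of $\partial(1/\varsigma)$, $\partial W^\pi$ and
$\partial\Delta^\pi$. Every product contains at least one factor
$\partial\Delta^\pi$.

The factors involving $\psi$ are bounded. Each changes by at most
$C\norm{\psi-\widetilde\psi}_{C^{k+1}}$ when $\psi$ is replaced by
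$\widetilde\psi$. By H\"older's inequality, \eqref{eq:smooth-W} and
\eqref{eq:smooth-Delta}, the product of the remaining factors has $L^1$
norm $O(T^{-1/2})$. This proves the bound.
\end{proof}

\section{Technical bounds}
\subsection{Deterministic weights}
Let $\tau_{i,k}=\sum_{j=i+1}^k\alpha_j$. For fixed $b>0$ and $p\ge0$,
\begin{equation}\label{eq:kernel}
 \sum_{i=1}^k\alpha_i^{1+p}e^{-b\tau_{i,k}}\le C\alpha_k^p,\qquad
 \sum_{k\ge i}e^{-b\tau_{i,k}}\le\frac C{\alpha_i},\qquad
 \alpha_ie^{-b\tau_{i,k}}\le C\alpha_k.
\end{equation}
The first two bounds are Lemma~B.1 of \citet{BNS}. That lemma takes
$c_0=1/4$ and $k_0=1$. Other choices change the step sizes by bounded
factors, which are absorbed in $b$ and $C$. The third bound holds
because $\alpha_{j-1}/\alpha_j\le e^{b\alpha_j}$ for all large $j$.
Also, $e^{-b\tau_{0,k}}$ decays faster than every power of $k$.

\begin{lemma}\label{lem:kernel}
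Uniformly for $\pi$ in a compact subset of $\mathcal O$,
\[
 |P_{i,k}|\le Ce^{-c\tau_{i,k}},\qquad |Q_i|\le C,\qquad
 |\Cov(U_k)-\alpha_k\Gamma|\le\frac Ck.
\]
The derivatives in $\pi$ of these three matrices, of any fixed order,
satisfy the same bounds. Moreover,
$\sum_{i\le n}|Q_i-G^{-1}|\le Cn/T$.
\end{lemma}
\begin{proof}
Apart from a bounded number of initial factors, which are bounded, we
have $|I-\alpha_jG|\le e^{-c\alpha_j}$. This proves the first estimate.
By the product rule, a derivative of $P_{i,k}$ of order $l$ is at most
$C(1+\tau_{i,k})^le^{-c\tau_{i,k}}$, which has the same form with a
smaller $c$. The estimates for $Q_i$ follow from \eqref{eq:kernel}.

Put $E_k=\Cov(U_k)-\alpha_k\Gamma$, so that $E_0=-\alpha_0\Gamma$.
Equation \eqref{eq:lyapunov} gives
\begin{align*}
 E_k&=(I-\alpha_kG)E_{k-1}(I-\alpha_kG)+R_k,\\
 R_k&=(\alpha_{k-1}-\alpha_k)(I-\alpha_kG)\Gamma(I-\alpha_kG)
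 +\alpha_k^3G\Gamma G.
\end{align*}
Since $\gamma>1/2$, the matrix $R_k$ and its derivatives are
$O(\alpha_k/k)=O(\alpha_k^{1+1/\gamma})$. Now apply \eqref{eq:kernel},
with $p=1/\gamma$, to
$E_k=P_{0,k}E_0P_{0,k}+\sum_{i\le k}P_{i,k}R_iP_{i,k}$ and to its
derivatives.

Finally, $G\sum_{k=i}^{n-1}\alpha_{k+1}P_{i,k}=I-P_{i,n}$ by
telescoping. Hence
\[
 Q_i-G^{-1}=-G^{-1}P_{i,n}+\sum_{k=i}^{n-1}(\alpha_i-\alpha_{k+1})P_{i,k}.
\]
Since $\alpha_i-\alpha_{k+1}\le(\alpha_i+\tau_{i,k})/i$, the last sum
is $O(1/(i\alpha_i))$. Both $\sum_{i\le n}1/(i\alpha_i)$ and
$\sum_{i\le n}|P_{i,n}|$ are $O(1/\alpha_n)=O(n/T)$.
\end{proof}

\subsection{Moments and stability of the iterates}

\begin{lemma}\label{lem:moments}
Uniformly over $\mathcal M$, for $k\ge0$ and $1\le i\le k$,
\[
 \norm{e_k}_4+\norm{U_k}_4\le C\sqrt{\alpha_k},\qquad
 \norm{e_k-e_k^{(i)}}_4\le C\alpha_ie^{-c\tau_{i,k}},\qquad
 \norm{e_k-U_k}_2\le C\alpha_k.
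\]
\end{lemma}
\begin{proof}
For vectors $x,y$,
\begin{equation}\label{eq:quartic}
 |x-y|^4\le|x|^4-4|x|^2\langle x,y\rangle+8|x|^2|y|^2+3|y|^4.
\end{equation}
Take $x=e_{k-1}$ and $y=\alpha_kY_k$. Conditionally on the past,
$\langle x,Y_k\rangle$ has mean at least $\mu|x|^2$, and $Y_k$ has
$L^4$ norm at most $C(1+|x|)$. Using
$C\alpha_k^2|x|^2\le\mu\alpha_k|x|^4+C'\alpha_k^3$, we obtain
\[
 \PE|e_k|^4\le e^{-3\mu\alpha_k+C\alpha_k^2}\,\PE|e_{k-1}|^4+C\alpha_k^3.
\]
Since $\sum_k\alpha_k^2<\infty$ and $|e_0|\le1$, iteration and
\eqref{eq:kernel} give $\PE|e_k|^4\le C\alpha_k^2$. The bound for $U_k$
is the case of a quadratic objective with additive noise.

At time $i$, we have $\norm{e_i-e_i^{(i)}}_4\le C\alpha_i$. For $k>i$,
apply \eqref{eq:quartic} with $x=e_{k-1}-e_{k-1}^{(i)}$ and
$y=\alpha_k(Y_k-Y_k^{(i)})$. Conditionally, $\langle x,y\rangle$ has
mean at least $\mu\alpha_k|x|^2$, and $y$ has $L^4$ norm at most
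$2L\alpha_k|x|$. Step $k$ therefore multiplies the fourth moment by at
most $e^{-4\mu\alpha_k+C\alpha_k^2}$. This proves the second bound.

For the third, use \eqref{eq:unroll}. We have
$\norm{g(\theta_{i-1},Z_i)}_2\le C\sqrt{\alpha_i}$ and
$\norm{r(e_{i-1})}_2\le C\alpha_i$. Martingale orthogonality and
\eqref{eq:kernel} yield
\[
 \norm{e_k-U_k}_2\le Ce^{-c\tau_{0,k}}
 +C\Bigl(\sum_{i\le k}\alpha_i^3e^{-2c\tau_{i,k}}\Bigr)^{1/2}
 +C\sum_{i\le k}\alpha_i^2e^{-c\tau_{i,k}}\le C\alpha_k.\qedhere
\]
\end{proof}

\end{document}
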